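\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\Sn}{{\mathcal S}(n)}
\newcommand{\Ln}{{\mathcal L}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Number of Eigenmatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A point $X$ of the elliptope is an eigenmatrix of a symmetric matrix
$M$ if $MX=DX$ for some diagonal matrix $D$.  The notion comes from
iterated linear optimization, where each iterate is an eigenmatrix of
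the previous one.  We ask how many eigenmatrices a generic $n \times
n$ matrix can have, and prove that the maximum is $n^{n/2+o(n)}$.  For
$2 \le r \le \sqrt{2n}$, the maximum number of rank at most $r$ lies
between $(cr/\log r)^n$ and $(2r)^n$, where $c>0$ is a constant.  The
lower bound is built from Schubert problems with only real solutions.
It also shows that the rank $r$ Burer--Monteiro formulation of max-cut
can have $(cr/\log r)^n$ distinct critical values.
\end{abstract}

\section{Introduction}

We count the solutions of an eigenvalue-like equation on the elliptope
$\Ln$, the set of $n \times n$ positive semidefinite matrices with
unit diagonal.  In their study of iterated linear optimization,
Felzenszwalb, Klivans and Paul (\cite[Section 4.1]{FKP}) observed that
a maximizer of $M \cdot X$ over $\Ln$ satisfies $MX=DX$ with $D$
diagonal, and called such an $X$ an \emph{eigenmatrix}.  They proved
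that the fixed points of their iteration are the points that are
eigenmatrices of themselves.  Thus the equation characterizes
optimality when $M=X$.  In general it has other solutions, and the
name suggests a question.  A generic symmetric matrix has $n$
eigenvectors up to scale.  How many eigenmatrices can it have?

The $2^{n-1}$ vertices of $\Ln$ are eigenmatrices of every $M$, and
for an open set of matrices there are no others.  We show that the
maximum is superexponential, and equals $n^{n/2+o(n)}$.  More
precisely, let $\nu(n,r)$ be the largest number of eigenmatrices of
rank at most $r$ that a generic matrix can have.
Theorem~\ref{thm:main} states that
$$\left(\frac{cr}{\log r}\right)^n \le \nu(n,r) \le (2r)^n
\qquad \text{for } 2 \le r \le \sqrt{2n}.$$

Eigenmatrices of rank at most $r$ correspond to critical points of the
Burer--Monteiro formulation of the max-cut relaxation (\cite{BM}),
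whose analysis has centered on second-order critical points (see,
e.g., \cite{BVB}).  For $r=2$ they are equilibria of the Kuramoto
model.  In that case there is an upper bound of
$\binom{2n-2}{n-1}<4^n$ (\cite{BB}), with sharper counts for special
networks (see, e.g., \cite{CDM,CHHM}).  For semidefinite programs with
generic constraints, the complex solutions of the analogous equations
are counted by the algebraic degree (\cite{NRS,BR}).  A complex count
gives no lower bound on the number of solutions that are real and
positive semidefinite.  We know of no earlier superexponential lower
bound on the number of eigenmatrices.

The upper bound, Theorem~\ref{thm:upper}, is a short consequence of a
count of Chu and Watterson (\cite{CW}) for quadratic forms on a
product of spheres.  Our main contribution is the lower bound.  A
general quadratic form attains $(2r)^n$ critical points by giving each
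of the $n$ vectors $2r$ critical positions independently.  This is not
available for eigenmatrices, where the objective is affine in each
vector separately.  Instead we use Vakil's reality theorem for
Schubert problems (\cite{Vakil}) to construct a matrix completion
problem with many real solutions (Proposition~\ref{prop:completions}).
We then reproduce these solutions as eigenmatrices near a single
vertex of the elliptope (Proposition~\ref{prop:embed}).

\section{Eigenmatrices}

We write $\Sn$ for the space of real symmetric $n \times n$ matrices,
$A \cdot B$ for $\tr(A^\top B)$, and $\sph^{r-1}$ for the unit sphere
in $\reals^r$.

\begin{definition}
A matrix $X \in \Ln$ is an \emph{eigenmatrix} of $M \in \Sn$ if
$MX=DX$ for some diagonal matrix $D$.
\end{definition}

The matrix $D$ is determined by $D_{i,i}=(MX)_{i,i}$.  The
eigenmatrices of $M$ are unchanged if we alter the diagonal of $M$ or
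multiply $M$ by a nonzero scalar.

\subsection{Critical points}

We view a point of $(\sph^{r-1})^n$ as an $n \times r$ matrix $V$ with
unit rows.  The matrices of rank exactly $r$ in $\Ln$ form a
submanifold $\Ln^r$ of $\Sn$.  The map $V \mapsto VV^\top$ identifies
$\Ln^r$ with the quotient of the rank $r$ matrices in $(\sph^{r-1})^n$
by the free action of $O(r)$ (see, e.g., \cite{GP}).

\begin{lemma}
\label{lem:critical}
A point $V \in (\sph^{r-1})^n$ is critical for $M \cdot VV^\top$ if
and only if $VV^\top$ is an eigenmatrix of $M$.  In particular, the
eigenmatrices of rank $r$ are the critical points of $M \cdot X$ on
$\Ln^r$.
\end{lemma}
\begin{proof}
The Lagrange condition is $(M-D)V=0$ with $D$ diagonal, and $V$ has
the same column space as $VV^\top$.
\end{proof}

A critical point is \emph{nondegenerate} if its Hessian is
nonsingular.

\begin{definition}
An eigenmatrix of rank $r$ is \emph{nondegenerate} if it is a
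nondegenerate critical point on $\Ln^r$.  Let $\nu(n,r)$ be the
maximum over $M \in \Sn$ of the number of nondegenerate eigenmatrices
of rank at most $r$, and let $\nu(n)=\nu(n,n)$.
\end{definition}

Some such restriction is needed, since every point of $\Ln$ is an
eigenmatrix of $M=0$.  The following standard argument shows that
nothing is lost for generic $M$ (compare \cite{BVB}).

\begin{proposition}
\label{prop:generic}
For almost every $M \in \Sn$, all eigenmatrices are nondegenerate and
have rank less than $\sqrt{2n}$.
\end{proposition}
\begin{proof}
By Sard's theorem, almost every linear function has only nondegenerate
critical points on a given immersed submanifold.  We apply this to
each $\Ln^r$.  If $M$ has an eigenmatrix of rank $r$, then $M$ is the
sum of a diagonal matrix and a symmetric matrix of nullity at least
$r$.  The latter form a variety of codimension $\binom{r+1}{2}$, so
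such $M$ have measure zero when $\binom{r+1}{2}>n$.
\end{proof}

Nondegenerate eigenmatrices persist under small changes of $M$, by the
implicit function theorem.  Hence almost every matrix has at most
$\nu(n,r)$ eigenmatrices of rank at most $r$, and every matrix in some
open set has at least that many.  It also follows that
$\nu(n)=\nu(n,\lfloor\sqrt{2n}\rfloor)$.

\subsection{Examples}

\begin{example}[Vertices]
If $x \in \{-1,1\}^n$ then $Mx=Dx$ with $D_{i,i}=x_i(Mx)_i$.  Thus the
$2^{n-1}$ vertices $xx^\top$ are eigenmatrices of every $M$.  They are
nondegenerate because $\Ln^1$ has dimension zero.
\end{example}

\begin{example}[Path]
Let $M$ be the adjacency matrix of the path $1,2,\ldots,n$.  Deleting
the first row and last column of $M-D$ leaves a triangular matrix with
determinant $1$, so every eigenmatrix has rank $1$.  Eigenmatrices
satisfy $|D_{i,i}| \le \sum_j |M_{i,j}|$, so by compactness this minor
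remains nonzero for all nearby $M$.  These matrices have exactly
$2^{n-1}$ eigenmatrices.
\end{example}

\begin{example}[Triangle]
Let $n=3$ and suppose the off-diagonal entries of $M$ are nonzero.
Exactly one $D$ makes $M-D$ a rank one matrix $\pm aa^\top$.  An
eigenmatrix of rank $2$ is the Gram matrix of three unit vectors
spanning a plane with $a_1v_1+a_2v_2+a_3v_3=0$.  It follows that $M$
has five eigenmatrices if $1/|M_{1,2}|$, $1/|M_{1,3}|$, $1/|M_{2,3}|$
satisfy the strict triangle inequalities, and four otherwise.
\end{example}

\subsection{Perturbation}

Both bounds use two standard facts about critical points.  The first
concerns Lagrangians.  A critical point $(x,\lambda)$ of
$f(x)+\lambda \cdot g(x)$ is nondegenerate if and only if $g$ is a
submersion at $x$ and $x$ is a nondegenerate critical point of $f$ on
$\{g=0\}$.  The second is the following.

\begin{lemma}
\label{lem:perturb}
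Let $L_\epsilon(\alpha,\beta) = F(\alpha) + \epsilon G(\alpha,\beta) +
\epsilon^2 H(\alpha,\beta,\epsilon)$, with $F,G,H$ smooth near
$(\alpha^*,\beta^*,0)$.  Suppose $\alpha^*$ is a nondegenerate
critical point of $F$ and $\beta^*$ is a nondegenerate critical point
of $G(\alpha^*,\cdot)$.  Then for small $\epsilon>0$ the function
$L_\epsilon$ has a nondegenerate critical point, which tends to
$(\alpha^*,\beta^*)$ as $\epsilon \to 0$.
\end{lemma}
\begin{proof}
The map $(\nabla_\alpha L_\epsilon, \epsilon^{-1}\nabla_\beta
L_\epsilon)$ extends smoothly to $\epsilon=0$, where it equals
$(\nabla F,\nabla_\beta G)$.  There it vanishes at
$(\alpha^*,\beta^*)$, with a Jacobian that is block triangular and
invertible.  The implicit function theorem gives a nearby zero with
invertible Jacobian for small $\epsilon$.  The Hessian of $L_\epsilon$
is this Jacobian with some rows multiplied by $\epsilon$.
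\end{proof}

\section{Upper Bound}

The next lemma is the count of Chu and Watterson (\cite{CW}) for the
multivariate eigenvalue problem.  We include a proof of the form we
need.

\begin{lemma}
\label{lem:cw}
A quadratic form on $\reals^{nr}$ has at most $(2r)^n$ nondegenerate
critical points on $(\sph^{r-1})^n$.
\end{lemma}
\begin{proof}
For a complex symmetric $nr \times nr$ matrix $A$ consider the system
$$(Ax)_i = \lambda_i x_i, \qquad x_i^\top x_i = 1 \qquad (1 \le i \le n)$$
in the unknowns $x_i \in \mathbb{C}^r$ and $\lambda_i \in \mathbb{C}$.
For real $A$, a nondegenerate critical point of $x^\top Ax$ gives a
nonsingular solution.  Let $A_0$ be block diagonal with every block
equal to $\Lambda=\diag(1,\ldots,r)$.  Its solutions have each $x_i$
equal to a signed coordinate vector.  There are $(2r)^n$ of them, all
nonsingular.

We claim that solutions stay bounded as $A \to A_0$.  Since
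$\lambda_i=x_i^\top(Ax)_i$, it suffices to bound $x$.  If $x$ is
unbounded, pass to a sequence along which a fixed block $x_i$ has the
largest Hermitian norm, $\|x_i\| \to \infty$, and $x_i/\|x_i\| \to y$.
Dividing the $i$-th equations by $\|x_i\|$ and $\|x_i\|^2$ shows that
$y$ is an eigenvector of $\Lambda$ with $y^\top y=0$, which is
impossible.  By the implicit function theorem, every $A$ near $A_0$
therefore has exactly $(2r)^n$ solutions.

Now suppose some matrix has $N$ nonsingular solutions.  The set of
matrices with at least $N$ solutions is constructible and has nonempty
interior, so it is dense.  It contains matrices near $A_0$, and hence
$N \le (2r)^n$.
\end{proof}

\begin{theorem}
\label{thm:upper}
For $1 \le r \le n$ we have $\nu(n,r) \le (2r)^n$.
\end{theorem}
\begin{proof}
Take $N$ nondegenerate eigenmatrices of $M$ of rank exactly $s$.  They
correspond to $N$ disjoint $O(s)$-orbits in $(\sph^{s-1})^n$.  The map
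$x \mapsto xx^\top$ is an immersion on $\reals^{ns} \setminus \{0\}$,
so by Sard's theorem some quadratic form $G$ has only nondegenerate
critical points on each of these orbits.  It has at least two on each,
since the orbits are compact and invariant under $V \mapsto -V$.

Apply Lemma~\ref{lem:perturb}, with $\alpha$ a coordinate on $\Ln^s$
and $\beta$ a coordinate along the orbits.  For small $\epsilon$ the
form $M \cdot VV^\top + \epsilon G(V)$ has at least $2N$ nondegenerate
critical points, so $N \le \frac12 (2s)^n$ by Lemma~\ref{lem:cw}.
Summing over $s=r-j$ and using $(1-j/r)^n \le e^{-j}$ gives
$$\nu(n,r) \le \tfrac12 (2r)^n \sum_{j \ge 0} e^{-j} \le (2r)^n.$$
\end{proof}

\section{Matrix Completion}

In this section we set positive semidefiniteness aside and work with
rectangular matrices.  We are allowed to change $m$ specified entries
of a $k \times l$ matrix, and we want its kernel to have dimension
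$r$.  In Section~\ref{sec:lower} such a problem will be placed in an
elliptope of order $m+k+l+1$.  We therefore need an instance with
nearly $r^m$ real solutions in which $k+l$ is much smaller than $m$.
To achieve this we arrange the free entries in $b \times b$ blocks.

\begin{definition}
Let $k \ge l \ge r \ge 1$.  A \emph{completion problem of nullity $r$}
consists of a real $k \times l$ matrix $B$ and a set $E$ of
$m=r(k-l+r)$ positions.  Let $\reals^E$ be the space of $k \times l$
matrices that vanish outside $E$.  A matrix $Z \in \reals^E$ is a
\emph{rigid completion} if $\ker(B+Z)$ has dimension $r$ and no
nonzero element of $\reals^E$ maps $\ker(B+Z)$ into the image of
$B+Z$.
\end{definition}

Here $m$ is the codimension of the manifold of matrices of nullity
$r$, and rigidity says that $B+\reals^E$ meets this manifold
transversally at $B+Z$.

\subsection{Products of squares}

The number of completions will be a Littlewood--Richardson
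coefficient, which we estimate first.  We use standard facts about the
Schur functions $s_\mu$ and the inner product in which they are
orthonormal (\cite[Chapter 7]{Stanley}).  The partition $(a^b)$ has
$b$ rows of length $a$.

\begin{lemma}
\label{lem:lr}
Let $b \ge 1$ and $1 \le p \le q$, and let $\sigma=(b^b)$.  The
coefficient of $s_{((qb)^{pb})}$ in $s_\sigma^{pq}$ is at least
$(p/6)^{pqb^2}$.
\end{lemma}
\begin{proof}
Let $H$ be the product of the hook lengths of $\sigma$.  Their average
is $b$, so $H \le b^{b^2}$.  By the hook length formula, the
coefficient of $s_1^{b^2}$ in the power sum expansion of $s_\sigma$ is
$1/H$.  Hence the coefficient of $s_1^{\ell b^2}$ in $s_\sigma^\ell$
is $H^{-\ell}$.  The power sum basis is orthogonal and $\langle
s_1^a,s_1^a \rangle = a!$.  Using $a! \ge (a/e)^a$ we obtain
\begin{equation}
\label{eqn:norm}
\langle s_\sigma^\ell, s_\sigma^\ell \rangle \ge
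\frac{(\ell b^2)!}{H^{2\ell}} \ge \left(\frac{\ell}{e}\right)^{\ell b^2}.
\end{equation}

Tile the rectangle $((qb)^{pb})$ by a $p \times q$ grid of $b \times
b$ squares.  For $0 \le j \le p+q-1$ let $\mu(j)$ be the partition
formed by the first $j$ antidiagonals of the grid, and let $\ell_j$ be
the number of squares on the $j$-th antidiagonal.  No two of these
squares share a row or a column, so
$s_{\mu(j)/\mu(j-1)}=s_\sigma^{\ell_j}$.  The coefficient of
$s_{\mu(j)}$ in $s_{\mu(j-1)}s_\sigma^{\ell_j}$ is therefore $\langle
s_\sigma^{\ell_j},s_\sigma^{\ell_j}\rangle$.

Littlewood--Richardson coefficients are nonnegative, so by
(\ref{eqn:norm}) the coefficient in the statement is at least $\prod_j
(\ell_j/e)^{\ell_j b^2}$.  The numbers $\ell_1,\ldots,\ell_{p+q-1}$
have sum $pq$ and average at least $p/2$.  By convexity of $x \log x$
the product is at least $(p/(2e))^{pqb^2}$.
\end{proof}

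\subsection{Real completions}

Let $\Gr(r,d)$ be the Grassmannian of $r$-dimensional subspaces of
$\mathbb{C}^d$.  We use the following theorem of Vakil.  It also
follows from the work of Mukhin, Tarasov and Varchenko, who show that
one may take flags osculating the rational normal curve at distinct
real points.

\begin{theorem}[\cite{Vakil,MTV}]
\label{thm:vakil}
Given Schubert conditions on $\Gr(r,d)$ whose codimensions sum to
$r(d-r)$, there are real flags for which the corresponding Schubert
varieties meet transversally and all points of intersection are real.
\end{theorem}

\begin{proposition}
\label{prop:completions}
Let $b \ge 1$ and $2 \le p \le q$.  There is a completion problem of
nullity $r=pb$, with $m=pqb^2$ and $k+l \le 4pqb+2$, that has at least
$(p/6)^m$ rigid completions.  Its matrix has nonnegative entries.
\end{proposition}
\begin{proof}
Set $t=qb$, $h=pqb$ and $d=h+r-t$.  Then $m=rt=hb$, and both $r$ and
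$d-r$ are at least $2b$.  For $1 \le i \le pq$ let $\pi_i$ be a real
$2b \times d$ matrix of rank $2b$, and let
$$\Omega_i = \{ K \in \Gr(r,d) \,|\, \dim \pi_i(K) \le b \}.$$
This is the Schubert variety defined by $\dim(K \cap \ker \pi_i) \ge
r-b$, and its partition is $(b^{r-b})$.  The codimensions sum to
$h(r-b)=r(d-r)$.

The intersection number $N$ of the $\Omega_i$ is the coefficient of
$s_{((d-r)^r)}$ in $s_{(b^{r-b})}^{pq}$ (\cite[Chapter 9]{Fulton}).
In $r$ variables we have $s_{(a^r)}=(x_1 \cdots x_r)^a$ and
$$s_{(b^{r-b})}(x_1,\ldots,x_r) = (x_1 \cdots x_r)^b \,
s_{(b^b)}(x_1^{-1},\ldots,x_r^{-1}).$$
Since $h-(d-r)=t$, the number $N$ is also the coefficient of
$s_{(t^r)}$ in $s_{(b^b)}^{pq}$.  Lemma~\ref{lem:lr} gives $N \ge
(p/6)^m$.

By Theorem~\ref{thm:vakil} we can choose the $\pi_i$ so that the
$\Omega_i$ meet transversally in $N$ real points.  This property is
stable under small real perturbations.  For general $\pi_i$ the
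intersection avoids the smaller Schubert varieties where $\dim
\pi_i(K)<b$ (\cite{Kleiman}), so we may assume $\dim \pi_i(K)=b$ for
every $i$ and every solution $K$.  We now regard the solutions as
subspaces of $\reals^d$.  A tangent vector to the Grassmannian at $K$
is a linear map $\theta : K \to \reals^d$, taken modulo maps into $K$.
It is tangent to $\Omega_i$ exactly when
\begin{equation}
\label{eqn:tangent}
\pi_i \theta (K \cap \ker \pi_i) \subseteq \pi_i(K).
\end{equation}

Write $\pi_i x = (\phi_i x,\psi_i x) \in \reals^b \times \reals^b$.
After a generic change of basis in $\reals^{2b}$ we have
$\phi_i(K)=\reals^b$ for all $N$ solutions.  Each solution then
determines $b \times b$ matrices $Z_i$ with $\pi_i(K)=\{(y,-Z_iy)
\,|\, y \in \reals^b\}$.  Stack the $\phi_i$ and the $\psi_i$ into $h
\times d$ matrices $\Phi$ and $\Psi$, let $\Delta =
\diag(Z_1,\ldots,Z_{pq})$, and put
$$B = \begin{pmatrix} \Phi & -I \\ \Psi & 0 \end{pmatrix}, \qquad
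Z = \begin{pmatrix} 0 & 0 \\ 0 & \Delta \end{pmatrix}.$$
Let $E$ be the set of positions occupied by the blocks $Z_i$.  The
matrix $B$ has $k=2h$ rows and $l=d+h$ columns.  Thus $k-l+r=t \ge r$,
and $(B,E)$ is a completion problem of nullity $r$.

The kernel of $B+Z$ consists of the vectors $(x,\Phi x)$ with $x \in
\ker(\Psi+\Delta\Phi)$.  The latter kernel contains $K$, and each of
its $r$-dimensional subspaces lies in every $\Omega_i$.  There are
finitely many solutions, so $\ker(\Psi+\Delta\Phi)=K$.  Hence $B+Z$
has nullity $r$, and different solutions give different matrices $Z$.

To prove rigidity, suppose an element of $\reals^E$ with blocks $Z_i'$
maps $\ker(B+Z)$ into the image of $B+Z$.  Then there is a linear map
$\theta : K \to \reals^d$ with
$$(\psi_i + Z_i\phi_i)\theta x = Z_i'\phi_i x
\qquad \text{for all } x \in K \text{ and all } i.$$
The right side vanishes for $x \in K \cap \ker\pi_i$, so $\theta$
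satisfies (\ref{eqn:tangent}) for every $i$.  By transversality
$\theta(K) \subseteq K$.  The left side therefore vanishes for all $x
\in K$, and $\phi_i(K)=\reals^b$ forces $Z_i'=0$.

It remains to make the matrix nonnegative.  Writing $\mathbf{1}$ for a
vector of ones, for every $Z \in \reals^E$ we have
$$\begin{pmatrix} B + \tau\mathbf{1}\mathbf{1}^\top + Z & \tau\mathbf{1} \\
\mathbf{1}^\top & 1 \end{pmatrix}
= \begin{pmatrix} I & \tau\mathbf{1} \\ 0 & 1 \end{pmatrix}
\begin{pmatrix} B+Z & 0 \\ 0 & 1 \end{pmatrix}
\begin{pmatrix} I & 0 \\ \mathbf{1}^\top & 1 \end{pmatrix}.$$
The outer factors are invertible and independent of $Z$.  The bordered
problem on the left therefore has the same rigid completions, and its
matrix is nonnegative for large $\tau$.  It has $2h+1$ rows and at
most $2h+1$ columns.
\end{proof}

\subsection{Completions as Lagrange multipliers}

Next we realize the rigid completions as Lagrange multipliers for a
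single optimization problem.  The objective is $B \cdot P$, where $P$
ranges over matrices of rank $r$ with prescribed entries on $E$.  Let
${\mathcal R}$ be the manifold of real $k \times l$ matrices of rank
$r$.

\begin{lemma}
\label{lem:multiplier}
Suppose $(B,E)$ is a completion problem of nullity $r$ with $N$ rigid
completions.  For some $C \in \reals^E$ the function
$$F_0(P,Z) = B \cdot P + Z \cdot (P-C)$$
on ${\mathcal R} \times \reals^E$ has $N$ nondegenerate critical
points with distinct matrices $P$.
\end{lemma}
\begin{proof}
For a rigid completion $Z$ let
$${\mathcal W}_Z = \{ P \in \reals^{k \times l} \,|\,
(B+Z)P^\top = 0,\; P^\top(B+Z)=0 \}.$$
This is the tensor product of the left and right kernels of $B+Z$,
whose dimensions are $k-l+r$ and $r$.  So ${\mathcal W}_Z$ has
dimension $m$ and its generic element has rank $r$.  Its orthogonal
complement consists of the matrices that map $\ker(B+Z)$ into the
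image of $B+Z$.  By rigidity the restriction map $P \mapsto P|_E$ is
an isomorphism from ${\mathcal W}_Z$ to $\reals^E$.  Thus for generic
$C$, each of the $N$ spaces ${\mathcal W}_Z$ contains a matrix $P$ of
rank $r$ with $P|_E=C$.  The rows of $P$ span $\ker(B+Z)$.  If $Z$ and
$Z'$ gave the same $P$, then $Z-Z'$ would vanish on this kernel, and
$Z=Z'$ by rigidity.

The vector fields $P \mapsto AP$ and $P \mapsto PA'$, together with
the constant fields on $\reals^E$, span the tangent spaces of
${\mathcal R} \times \reals^E$.  The derivatives of $F_0$ along them
are given by the entries of
\begin{equation}
\label{eqn:fields}
(B+Z)P^\top, \qquad P^\top(B+Z), \qquad P|_E - C.
\end{equation}
Hence each pair $(P,Z)$ constructed above is critical.

Let $(\dot P,\dot Z)$ lie in the kernel of the Hessian at such a pair.
Then the expressions (\ref{eqn:fields}) have derivative zero in the
direction $(\dot P,\dot Z)$.  The first gives $\dot Z P^\top =
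-(B+Z)\dot P^\top$.  Since the columns of $P^\top$ span $\ker(B+Z)$,
rigidity implies $\dot Z=0$.  The three equations now say that $\dot P
\in {\mathcal W}_Z$ and $\dot P|_E=0$, so $\dot P=0$.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

\subsection{Eigenmatrices near a vertex}

The constraints of $\Ln$ prescribe the lengths of vectors, while
Lemma~\ref{lem:multiplier} requires us to prescribe inner products.
For unit vectors $v_0,u,w$ the two are related by
\begin{equation}
\label{eqn:identity}
\|v_0+u+w\|^2 = 1 + 2(v_0+u) \cdot (v_0+w).
\end{equation}
This identity is familiar from the connection between the stable set
and max-cut relaxations (\cite{LPR}).  When $u$ and $w$ are close to
$-v_0$, the vectors $v_0+u$ and $v_0+w$ are, to first order, arbitrary
small vectors orthogonal to $v_0$.  They will be the rows of the two
factors of $P$.  A small penalty on their lengths selects one
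factorization, as in the semidefinite description of the nuclear norm
(\cite{FHB}).

\begin{proposition}
\label{prop:embed}
Suppose $(B,E)$ is a completion problem of nullity $r$ with $N$ rigid
completions, and let $n \ge m+k+l+1$.  Then some $M \in \Sn$ has at
least $N$ nondegenerate eigenmatrices of rank $r+1$.  If $B$ is
nonnegative, $M$ can be taken nonnegative.
\end{proposition}
\begin{proof}
Assume first that $n=m+k+l+1$.  We regard $X$ as the Gram matrix of a
vector $v_0$, a vector $u_i$ for each row of $B$, a vector $w_j$ for
each column, and a vector $v_{i,j}$ for each $(i,j) \in E$.  Take $C$
from Lemma~\ref{lem:multiplier}.  For small $\epsilon>0$ let
$\kappa_{i,j}=\sqrt{1+2\epsilon^2C_{i,j}}$, and define $M$ by
\begin{align*}
M \cdot X ={}& \epsilon^{-2} \sum_{i,j} B_{i,j}\,(v_0+u_i) \cdot (v_0+w_j)
+ \epsilon^{-8} \sum_{(i,j) \in E} \|v_0+u_i+w_j+\kappa_{i,j}v_{i,j}\|^2 \\
&+ \epsilon^{-1} \Big( \sum_i \|v_0+u_i\|^2 + \sum_j \|v_0+w_j\|^2 \Big).
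\end{align*}
If $B$ is nonnegative then so is $M$.

Fix one of the critical points $(P^*,Z^*)$ from
Lemma~\ref{lem:multiplier}.  For $P \in {\mathcal R}$ near $P^*$
choose a factorization $P=UW^\top$, where $U$ and $W$ have $r$ columns
and depend smoothly on $P$.  By the singular value decomposition we
can arrange that $U^\top U=W^\top W=\Sigma \succ 0$ at $P^*$.  For $Y
\in {\mathcal S}(r)$ near $0$, let $x_i$ be the rows of $Ue^Y$ and let
$y_j$ be the rows of $We^{-Y}$.  Then $x_i \cdot y_j = P_{i,j}$.
Every factorization of $P$ with $r$ columns has the form
$(UA)(WA^{-\top})^\top$ for a unique invertible $A$.  By the polar
decomposition of $A$, the pair $(P,Y)$ gives local coordinates for the
vectors $x_i,y_j$ modulo $O(r)$.

For $z_{i,j} \in \reals^{r+1}$ define vectors in $\reals \times
\reals^r$ by
\begin{align*}
v_0 &= (-1,0), &
u_i &= \big(\sqrt{1-\epsilon^2\|x_i\|^2},\; \epsilon x_i\big), \\
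\kappa_{i,j} v_{i,j} &= \epsilon^4 z_{i,j} - (v_0+u_i+w_j), &
w_j &= \big(\sqrt{1-\epsilon^2\|y_j\|^2},\; \epsilon y_j\big).
\end{align*}
Consider the manifold of configurations that span $\reals^{r+1}$ and
in which $v_0$, $u_i$, $w_j$ are unit vectors, taken modulo $O(r+1)$.
Fixing $v_0$ reduces the group to $O(r)$.  Hence for each small
$\epsilon>0$ the variables $(P,Y,z)$ are local coordinates on this
manifold.  Within it, $\Ln^{r+1}$ is cut out by the equations
$\|v_{i,j}\|^2=1$.

Below, $O(\epsilon^a)$ denotes $\epsilon^a$ times a function that is
smooth in $(P,Y,z,\epsilon)$ near $(P^*,0,0,0)$.  We have
$v_0+u_i=(O(\epsilon^2),\epsilon x_i)$ and
$v_0+w_j=(O(\epsilon^2),\epsilon y_j)$, and so
\begin{equation}
\label{eqn:recover}
(v_0+u_i) \cdot (v_0+w_j) = \epsilon^2 P_{i,j} + O(\epsilon^4).
\end{equation}
By (\ref{eqn:identity}), $\kappa_{i,j}^2\|v_{i,j}\|^2 =
1+2\epsilon^2P_{i,j}+O(\epsilon^4)$.  The constraints can therefore be
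written as $g_{i,j}=0$, where
$$g_{i,j} = \frac{\kappa_{i,j}^2}{2\epsilon^2}\big(\|v_{i,j}\|^2-1\big)
= P_{i,j} - C_{i,j} + O(\epsilon^2).$$
With multipliers $Z \in \reals^E$ the Lagrangian is
$$M \cdot X + \sum_{(i,j) \in E} Z_{i,j}\,g_{i,j}
= F_0(P,Z) + \sum_{(i,j) \in E} \|z_{i,j}\|^2 + \epsilon\, G(P,Y) + O(\epsilon^2),$$
where $G(P,Y)=\sum_i \|x_i\|^2 + \sum_j \|y_j\|^2$.

The sum of the first two terms has a nondegenerate critical point at
$(P,Z,z)=(P^*,Z^*,0)$.  Moreover
$$G(P^*,Y) = \tr\big(\Sigma(e^{2Y}+e^{-2Y})\big)
= 2\tr\Sigma + 4\tr(\Sigma Y^2) + \cdots$$
has a nondegenerate minimum at $Y=0$.  Lemma~\ref{lem:perturb}, with
$\alpha=(P,Z,z)$ and $\beta=Y$, gives a nondegenerate critical point
of the Lagrangian.  This is a nondegenerate critical point of $M \cdot
X$ on $\Ln^{r+1}$, and hence an eigenmatrix by
Lemma~\ref{lem:critical}.

The matrix $M$ does not depend on $(P^*,Z^*)$, so one small $\epsilon$
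serves for all $N$ critical points.  The left side of
(\ref{eqn:recover}) is a function of $X$, and after division by
$\epsilon^2$ it tends to $P^*_{i,j}$.  Since the matrices $P^*$ are
distinct, so are the $N$ eigenmatrices when $\epsilon$ is small.

If $n>m+k+l+1$, add the term $\|v_0+v\|^2$ to $M \cdot X$ for each
additional unit vector $v$.  In the coordinates above this term
depends on $v \in \sph^r$ alone and has a nondegenerate minimum at
$v=-v_0$.  We include $v$ in $\alpha$ and argue as before.
\end{proof}

\subsection{The number of eigenmatrices and max-cut}

It remains to choose the block size $b$.  Larger blocks reduce the
number of vectors spent on rows and columns, which is about $4n/b$,
but they also reduce the base $p=r/b$.  The two losses balance when
$b$ is about $\log r$.

\begin{theorem}
\label{thm:main}
There is a constant $c>0$ such that for all $2 \le r \le \sqrt{2n}$,
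$$\left(\frac{cr}{\log r}\right)^n \le \nu(n,r) \le (2r)^n.$$
The lower bound is achieved on a nonempty open set of matrices with
positive entries.  In particular,
$$\tfrac12 n\log n - n \log\log n - O(n) \le \log \nu(n) \le \tfrac12 n \log n + O(n).$$
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.  For the lower bound we
may assume that $r$ exceeds any given constant, since the vertices
cover the remaining cases when $c$ is small.  Let
$$b = \lceil \log r \rceil, \qquad
p = \left\lfloor \frac{r}{3b} \right\rfloor, \qquad
q = \left\lfloor \frac{n-3}{pb(b+4)} \right\rfloor, \qquad m = pqb^2.$$
For large $r$ we have $b \ge 4$, $p \ge 6$ and $pb+1 \le r$.  Also
$$p^2b(b+4) \le 2(pb)^2 \le 2r^2/9 \le 4n/9 \le n-3,$$
so $q \ge p$.  Proposition~\ref{prop:completions} gives a completion
problem of nullity $pb$ with
$$m+k+l+1 \le pqb(b+4)+3 \le n.$$
By Proposition~\ref{prop:embed}, some nonnegative $M \in \Sn$ has at
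least $(p/6)^m$ nondegenerate eigenmatrices of rank $pb+1 \le r$.
They persist on a neighborhood of $M$, which contains an open set of
positive matrices.

By the choice of $q$, and since $r^2 \le 2n$,
$$n-m \le 4pqb + pb(b+4) + 3 \le \frac{4n}{b} + rb + 3
= O\!\left(\frac{n}{\log r}\right).$$
Therefore $(p/6)^m \ge (p/6)^n\, r^{-(n-m)} \ge (p/6)^n e^{-O(n)}$,
with an absolute implied constant.  Since $p$ is at least a constant
times $r/\log r$, the lower bound follows.  For the last statement
take $r=\lfloor \sqrt{2n} \rfloor$.
\end{proof}

Resetting the diagonal of $M$ to ones and shrinking its other entries
by a common factor places $M$ in $\Ln$ without changing its
eigenmatrices.  The same bounds therefore hold when $M$ is restricted
to the elliptope, as it is in iterated linear optimization.  Because
the entries can be taken positive, the lower bound also applies to
max-cut.

\begin{corollary}
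For $2 \le r \le \sqrt{2n}$ there are positive weights $M_{i,j}$ on
the complete graph with $n$ vertices for which the Burer--Monteiro
objective $\frac12\sum_{i<j} M_{i,j}(1-v_i \cdot v_j)$ has at least
$(cr/\log r)^n$ distinct critical values on $(\sph^{r-1})^n$.
\end{corollary}
\begin{proof}
The objective is a constant minus $\frac14 M \cdot VV^\top$, so by
Lemma~\ref{lem:critical} each eigenmatrix of rank at most $r$ gives a
critical point.  On a small open set of positive matrices, the
eigenmatrices from Theorem~\ref{thm:main} are distinct smooth
functions $X_a(M)$.  Since $X_a(M)$ is critical on its rank stratum,
the gradient of $M \mapsto M \cdot X_a(M)$ is $X_a(M)$.  The
difference of any two of these functions thus has nonzero gradient,
and vanishes only on a set of measure zero.
\end{proof}

Theorem~\ref{thm:main} leaves a gap of a factor $\log r$ in the base,
and we do not know which side is closer to the truth.  The matrices we
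construct have entries on widely different scales, and the proof says
nothing about the number of eigenmatrices of a random matrix.  It also
does not produce local maxima.  It would be interesting to know
whether $M \cdot X$ can have superexponentially many nondegenerate
local maxima on a rank stratum of the elliptope.

\begin{thebibliography}{99}

\bibitem{BB}
J.~Baillieul and C.~I. Byrnes.
Geometric critical point analysis of lossless power system models.
\emph{IEEE Trans. Circuits Syst.}, 29, 1982.

\bibitem{BVB}
N.~Boumal, V.~Voroninski, and A.~S. Bandeira.
Deterministic guarantees for Burer--Monteiro factorizations of smooth
semidefinite programs.
\emph{Comm. Pure Appl. Math.}, 73, 2020.

\bibitem{BM}
S.~Burer and R.~D.~C. Monteiro.
A nonlinear programming algorithm for solving semidefinite programs
via low-rank factorization.
\emph{Math. Program.}, 95, 2003.

\bibitem{CDM}
T.~Chen, R.~Davis, and D.~Mehta.
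Counting equilibria of the Kuramoto model using birationally invariant
intersection index.
\emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.

\bibitem{CW}
M.~T. Chu and J.~L. Watterson.
On a multivariate eigenvalue problem, part I: Algebraic theory and a
power method.
\emph{SIAM J. Sci. Comput.}, 14, 1993.

\bibitem{CHHM}
O.~Coss, J.~D. Hauenstein, H.~Hong, and D.~K. Molzahn.
Locating and counting equilibria of the Kuramoto model with rank one
coupling.
\emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.

\bibitem{FHB}
M.~Fazel, H.~Hindi, and S.~Boyd.
A rank minimization heuristic with application to minimum order system
approximation.
In \emph{Proc. American Control Conference}, 2001.

\bibitem{FKP}
P.~Felzenszwalb, C.~Klivans, and A.~Paul.
Iterated linear optimization.
arXiv:2012.02213, 2020.

\bibitem{Fulton}
W.~Fulton.
\emph{Young Tableaux}.
Cambridge University Press, 1997.

\bibitem{BR}
H.-C. Graf von Bothmer and K.~Ranestad.
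A general formula for the algebraic degree in semidefinite
programming.
\emph{Bull. London Math. Soc.}, 41, 2009.

\bibitem{GP}
I.~Grubi\v{s}i\'c and R.~Pietersz.
Efficient rank reduction of correlation matrices.
\emph{Linear Algebra Appl.}, 422, 2007.

\bibitem{Kleiman}
S.~L. Kleiman.
The transversality of a general translate.
\emph{Compositio Math.}, 28, 1974.

\bibitem{LPR}
M.~Laurent, S.~Poljak, and F.~Rendl.
Connections between semidefinite relaxations of the max-cut and stable
set problems.
\emph{Math. Program.}, 77, 1997.

\bibitem{MTV}
E.~Mukhin, V.~Tarasov, and A.~Varchenko.
Schubert calculus and representations of the general linear group.
\emph{J. Amer. Math. Soc.}, 22, 2009.

\bibitem{NRS}
J.~Nie, K.~Ranestad, and B.~Sturmfels.
The algebraic degree of semidefinite programming.
\emph{Math. Program.}, 122, 2010.

\bibitem{Stanley}
R.~P. Stanley.
\emph{Enumerative Combinatorics, Volume 2}.
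Cambridge University Press, 1999.

\bibitem{Vakil}
R.~Vakil.
Schubert induction.
\emph{Ann. of Math.}, 164, 2006.

\end{thebibliography}

\end{document}
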